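# The Step Size Limit of Federated Edge Learning with Unequal Local Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers in an edge computing system often run different numbers of local iterations before their models are averaged. This paper determines what this costs on non-convex problems with identically distributed data, for the algorithm GenQSGD of Li, Cui, and Lau. We first define an explicit imbalance $H$ of the local iteration numbers. For step sizes below a constant multiple of $1/(LH)$ and sufficiently fine quantization, we show that the error floors in the known bound that do not decrease with the mini-batch size can be removed. Then, for every choice of local iteration numbers, we show that this range cannot be enlarged by more than a universal factor. Beyond it, the algorithm fails on a function of two variables, even with exact gradients and no quantization. Next, we find the order of the best error attainable with exact gradients by any step size sequence, when no worker exceeds the average workload by more than a constant factor. Finally, we show that fast workers are far more harmful than slow ones. Among $N$ otherwise equal workers, one that runs $d$ fewer iterations limits the step size to order $N^2/(Ld)$, whereas one that runs $d$ more, up to doubling its workload, limits it to order $(\ln N)/(Ld)$.

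## I. Introduction

In federated learning (FL), workers train a shared model locally and a server periodically averages the results. Since edge devices differ in speed and energy efficiency, it is natural to give each worker $n$ its own number $K_n$ of local iterations. Li, Cui, and Lau [1] build an optimization framework on this freedom. Their algorithm, GenQSGD, combines unequal local iterations, quantized messages, and an arbitrary step size sequence. Its parameters are selected using a convergence bound for non-convex losses and identically distributed data, which extends that of Yu, Yang, and Zhu [2].

This bound contains the term $4G^2L^2\gamma^2K_{\max}^2$, where $G^2$ bounds the second moment of a stochastic gradient, $L$ is the smoothness constant, $\gamma$ is the step size, and $K_{\max}=\max_nK_n$. The term persists however long the algorithm runs and however large the mini-batches are. It makes the bound trivial once $\gamma LK_{\max}\ge 1/2$. Other non-convex analyses avoid $G$, for unequal iterations [3], equal iterations [4], and quantized messages [5], [6]. For convex losses, step sizes of order $1/L$ are admissible [7], [8].

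These results have two limitations. Firstly, the non-convex guarantees in [1]–[6] are informative only when $\gamma LK_{\max}=O(1)$. This cannot be the true limit in general, since with equal $K_n$ and exact computation the algorithm is gradient descent. Secondly, the negative results known to us rely on differences between local objectives or on gradient noise. The objective inconsistency caused by unequal iterations in [3] disappears for identical data. The non-convergence example of [9] for $\gamma LK_{\max}\ge2$ uses different local functions. The drift terms in the lower bounds of [7], [10] vanish without noise and heterogeneity.

In summary, it is unknown whether unequal local iterations alone can prevent convergence, and at which step sizes. The main contributions of this paper are as follows.

- **Convergence for Small Step Sizes:** We define an imbalance $H\le K_{\max}$ and prove a bound free of $G$ for $\gamma LH\le10^{-3}$ and sufficiently fine quantization (Theorem 1). The quantity $H$ can be arbitrarily smaller than $K_{\max}$.
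- **Non-Convergence for Large Step Sizes:** For every $(K_1,\dots,K_N)$, we construct a planar counterexample whenever $\gamma LH$ exceeds a universal constant (Theorem 2).
- **Optimization of the Step Size Sequence:** When $K_{\max}$ is comparable to the mean $\bar K$ of the $K_n$, the best worst-case error after $K_0$ exact global iterations is $\Theta(L\Delta H/(\bar KK_0))$ for large $K_0$, where $\Delta$ bounds the initial gap. The lower bound covers all step size sequences, monotone or not (Theorem 3).
- **Slow and Fast Workers:** A fraction $p$ of slow workers enters $H$ through $p^2$, and a fraction $p$ of fast workers through $1/\ln(1/p)$.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, and $a\wedge b=\min\{a,b\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are universal and fixed.

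## II. System Model

### A. Algorithm Description

A server, indexed by $0$, and $N$ workers minimize $f(x)=\mathbb E[F(x;\zeta)]$ over $\mathbb R^D$. They start from a point $\hat x_1$ with $f(\hat x_1)-\inf f\le\Delta$. We adopt the assumptions of [1].

**Assumption 1 (Random Quantization).** Node $n$ has a quantizer $Q_n$, with independent randomness, such that $\mathbb E Q_n(y)=y$ and $\mathbb E\|Q_n(y)-y\|^2\le q_n\|y\|^2$.

**Assumption 2 (I.I.D. Samples and Smoothness).** All workers draw independent samples from one distribution, and $f$ is $L$-smooth.

**Assumption 3 (Bounded Moments).** The stochastic gradient $\nabla F(x;\zeta)$ has mean $\nabla f(x)$, variance at most $\sigma^2$, and second moment at most $G^2$.

GenQSGD runs $K_0$ global iterations, which we call rounds. In round $r$, worker $n$ starts from $x_{n,r,0}=\hat x_r$. It takes $K_n\ge1$ stochastic gradient steps with mini-batch size $B$ and step size $\gamma_r\in(0,1/L]$, producing $x_{n,r,1},\dots,x_{n,r,K_n}$. The next global model is

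$$\hat x_{r+1}=\hat x_r+\gamma_rQ_0\Big(\frac1N\sum_{n=1}^NQ_n\Big(\frac{x_{n,r,K_n}-\hat x_r}{\gamma_r}\Big)\Big).$$

An instance is *exact* if $F(\cdot;\zeta)=f$ and all quantizers are the identity. An exact $L$-smooth instance with $\|\nabla f\|\le G$ satisfies the assumptions for all $\sigma$ and $q_n$. All our counterexamples are exact.

### B. Performance Metrics

We measure the error at the points where gradients are computed:

$$\mathcal E=\frac{\sum_r\gamma_r\sum_n\sum_{k=0}^{K_n-1}\mathbb E\|\nabla f(x_{n,r,k})\|^2}{\sum_r\gamma_r\sum_nK_n}.$$

Replacing $x_{n,r,k}$ by $\frac1N\sum_{n'}x_{n',r,k\wedge K_{n'}}$ gives the metric $\bar{\mathcal E}$ used in [1]. Both metrics give total weight at least $1/\bar K$ to the global models. For a constant step size, [1, Lemma 1] states that

$$\bar{\mathcal E}\le\frac{2\Delta}{\gamma\bar KK_0}+4G^2L^2\gamma^2K_{\max}^2+\frac{\gamma L\sigma^2}{NB}+2\gamma LG^2\frac{\sum_n(q_0+q_n+q_0q_n)K_n^2}{\sum_nK_n}.\tag{1}$$

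### C. Imbalance of the Local Iteration Numbers

Let $K$ be the local iteration number of a uniformly random worker. Put $F_k=\Pr(K\le k)$ and $w_k=1-F_k$, so that $\bar K=\sum_{k\ge0}w_k$. Let $m=\min\{k:F_k\ge1/2\}$ be the median, and let $Y=(K-m)_+$.

**Definition 1 (Imbalance).** The imbalance is $H=\max\{1,H_-,H_+\}$, where

$$H_-=\sum_{k=0}^{m-1}F_k^2,\qquad H_+=\inf\big\{t>0:\ t\,\mathbb E[e^{Y/t}-1]\le2(t\wedge\bar K)\big\}.$$

Thus $H_-$ accounts for the slow workers and $H_+$ for the fast ones.

In the condition defining $H_+$, the left side is non-increasing in $t$ and the right side is non-decreasing. The condition holds at $t=K_{\max}$, and it holds with equality at $t=H_+$ if $H_+>0$. Using $\mathbb E[e^{Y/t}-1]=(e^{1/t}-1)\sum_{j\ge0}w_{m+j}e^{j/t}$ and $m\le2\bar K$, we obtain

$$\sum_{j\ge0}w_{m+j}e^{j/H}\le2(H\wedge\bar K),\qquad \bar K\le m+2H,\qquad H_-\le\bar K/2,\qquad H\le K_{\max}.\tag{2}$$

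## III. Convergence Analysis for Small Step Sizes

In this section, we first analyze one exact round and then add noise and quantization. In an exact round, all workers follow the same path $x_{k+1}=x_k-\gamma\nabla f(x_k)$ and stop at different places. Define

$$\Phi(x_0)=\mathbb E\,x_K,\qquad \bar x_k=\mathbb E\,x_{K\wedge k},\qquad \mathcal D=\gamma\sum_{k\ge0}w_k\|\nabla f(x_k)\|^2 .$$

Then $\Phi(x_0)=\bar x_{K_{\max}}$ is the next global model.

**Lemma 1 (Descent in One Round).** *If $f$ is $L$-smooth and $\gamma LH\le10^{-3}$, then*

$$f(\Phi(x_0))\le f(x_0)-\frac{\mathcal D}2,\qquad \|\nabla f(\bar x_k)\|^2\le C(1+\gamma L\bar K)\frac{\mathcal D}{\gamma\bar K}\quad\text{for all }k.$$

*Proof:* See Appendix A. ∎

**Theorem 1 (Convergence).** *Let $\gamma=\max_r\gamma_r$ and $q=q_0+(1+q_0)\max_{n\ge1}q_n/N$. Suppose that Assumptions 1–3 hold, with $G=\infty$ allowed, and that $\gamma L\max\{H,qK_{\max}\}\le10^{-3}$. Then*

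$$\mathcal E\le\frac{C\Delta}{\bar K\sum_r\gamma_r}+Ce^{3\gamma LK_{\max}}\frac{\sigma^2}{B}\Big(\gamma L\Big(\frac1N+q\Big)+\gamma^2L^2K_{\max}\Big).\tag{3}$$

*The same bound multiplied by $1+\gamma L\bar K$ holds for $\bar{\mathcal E}$. For exact instances, $\mathcal E\le2\Delta/(\bar K\sum_r\gamma_r)$.*

*Proof:* See Appendix B. ∎

Theorem 1 removes both terms of (1) that contain $G^2$. The remaining error vanishes as $\sum_r\gamma_r$ and $B$ grow. The exponential factor is a constant wherever (1) is informative. For larger step sizes, it means that (3) requires large mini-batches.

## IV. Non-Convergence for Large Step Sizes

In this section, we show that the condition on $\gamma LH$ is necessary up to a universal factor.

**Theorem 2 (Non-Convergence).** *There is a constant $C_0$ with the following property. For any $K_1,\dots,K_N$, any $L,\Delta,G>0$, and any constant step size with $C_0/(LH)\le\gamma\le1/L$, there is an exact instance on $\mathbb R^2$ satisfying Assumptions 1–3 such that*

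$$\inf_{r\ge1}\|\nabla f(\hat x_r)\|>0 .$$

*In particular, neither $\mathcal E$ nor $\bar{\mathcal E}$ tends to zero as $K_0\to\infty$.*

**Remark 1 (Minimality of the Examples).** Convex examples do not exist, since Jensen's inequality gives $f(\Phi(x_0))\le f(x_0)-\mathcal D/2$ for every $\gamma\le1/L$. One-dimensional examples do not exist either. In one dimension, the local path is monotone and $f$ is non-increasing along it, so $f(\Phi(x_0))\le f(x_1)$.

The rescaling $f\mapsto\lambda^2f(\cdot/\lambda)$ preserves smoothness and scales all iterates by $\lambda$. Hence, it suffices to find an example with bounded values and gradients. We use one construction for $H\le\kappa_0\bar K$ and another for $H>\kappa_0\bar K$, where the universal constant $\kappa_0\ge1$ is fixed in Sec. IV-C.

### A. Smooth Interpolation

As in [11], we prescribe values and gradients along a trajectory and then interpolate. Data $\varphi:E\to\mathbb R$ and $g:E\to\mathbb R^D$ on a closed set $E$ are called *$M$-compatible* if, for all $x,y\in E$,

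$$\|g(x)-g(y)\|\le M\|x-y\|,\qquad|\varphi(y)-\varphi(x)-\langle g(x),y-x\rangle|\le M\|x-y\|^2.$$

**Lemma 2 (Bounded Extension).** *Let $(\varphi,g)$ be $M$-compatible, with $|\varphi|\le M\rho^2$ and $\|g\|\le M\rho$ for some $\rho>0$. Then there is a $10M$-smooth $f$ on $\mathbb R^D$ with $f=\varphi$ and $\nabla f=g$ on $E$, and with $|f|\le7M\rho^2$ and $\|\nabla f\|\le11M\rho$ everywhere.*

*Proof:* By Wells' extension theorem [12], [13], an $M'$-smooth extension exists provided that, for all $x,y\in E$,

$$\varphi(y)-\varphi(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\le\tfrac{M'}4\|x-y\|^2-\tfrac1{4M'}\|g(x)-g(y)\|^2.$$

Assign zero value and zero gradient to every point at distance at least $\rho$ from $E$. The enlarged data are $2M$-compatible. The left side above is then at most $2M\|x-y\|^2$, so the condition holds with $M'=10M$. All remaining points are within distance $\rho$ of $E$, and the two bounds follow from smoothness. ∎

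### B. Construction for $H\le\kappa_0\bar K$

The local path will have one bend. Slow workers pull the average backward along the first leg, and fast workers pull it forward along the second. The average therefore lands away from the path, where we are free to raise the function.

**Lemma 3 (Bent Path).** *Suppose that $\kappa\ge1$, $H\le\kappa\bar K$, and $h=\lfloor H/(12\kappa)\rfloor\ge2$. There are nonzero vectors $v_0,\dots,v_{K_{\max}}$ in the cone $\{(a,b):0\le b\le a\}$ with the following properties. Put $p_k=\sum_{i<k}v_i$ and $\bar p=\mathbb E\,p_K$, let $z_k$ be the second coordinate of $p_k$, and set*

$$\varphi(p_k)=-\sum_{i<k}\|v_i\|^2,\qquad g(p_k)=-v_k.$$

*(i) $v_0=(\alpha_0,0)$ with $0<\alpha_0\le1$, and the first coordinate of $\bar p$ is at least $4h$.*

*(ii) The data $(\varphi,g)$ are $(4/h)$-compatible.*

*(iii) $\|v_k\|\le3(h+z_k)/h$ and $|\varphi(p_k)|\le5(h+z_k)^2/h$.*

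*(iv) $\|p_j+p_k-\bar p\|\ge(h+z_j+z_k)/5$ for all $j,k$.*

*(v) $\|v_k\|\ge\alpha_0$ for all $k<\bar K/(36\kappa)$.*

*Proof:* See Appendix C. ∎

*Proof of Theorem 2 for $H\le\kappa_0\bar K$:* The step size condition forces $H\ge C_0$. For large $C_0$, Lemma 3 applies with $\kappa=\kappa_0$, and $h\ge H/(24\kappa_0)$.

Add a reflected copy of the path by assigning value $\varphi(p_k)$ and gradient $v_k$ to the point $\bar p-p_k$. Each copy is $(4/h)$-compatible. Consider two points in different copies, at distance $d$. By (iii) and (iv), their gradients have norm at most $15d/h$, and their values lie in $[-125d^2/h,0]$. Hence, the union is $(140/h)$-compatible.

Extend these finitely many data by Lemma 2 and divide the resulting function by $\gamma$. Its smoothness constant is at most $1400/(\gamma h)$, which is at most $L$ for large $C_0$.

From $0$, the local iterates are $p_k$, so the next global model is $\bar p$. From $\bar p$, they are $\bar p-p_k$, so the next global model is $0$. The algorithm alternates forever between two points with gradient norm $\alpha_0/\gamma$. ∎

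### C. Construction for $H>\kappa_0\bar K$

In this case, a small group of workers runs far ahead of the rest. We use a hill whose spiral grooves lead these workers to its opposite side, from which they pull the average back uphill. Spiral grooves are a classical device for steering gradient flows; see [14].

**Lemma 4 (Twisted Hill).** *There are constants $\delta_0\in(0,1]$ and $C_1\ge1$, and a $C$-smooth function $\psi$ on $\mathbb R^2$ equal to $-\|x\|^2/2$ for $\|x\|\le2$, with the following property. For $0<\delta\le\delta_0$, the iterates $x_{k+1}=x_k-\delta\nabla\psi(x_k)$ and the numbers $b_k=(1+\delta)^k-1$ satisfy*

$$\|x_k-x_0\|\le C_1b_k\|x_0\|\quad\text{if }\|x_0\|\le2,\tag{4}$$

$$\langle x_k-x_0,x_0\rangle\le C_1\delta k-b_k/C_1\quad\text{if }1\le\|x_0\|\le2.\tag{5}$$

*Proof:* See Appendix D. ∎

*Proof of Theorem 2 for $H>\kappa_0\bar K$:* Put $\Lambda=2C_1^2$, $\kappa_0=16\Lambda^2C_1^3$, and $A(\delta)=\mathbb E[(1+\delta)^K-1]$. By (2) and $H\ge C_0$, we have $H=H_+$. Thus $\mathbb E[e^{Y/H}-1]=2\bar K/H$, and

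$$\mathbb E[e^{Y/H}-1-Y/H]\ge\bar K/H.$$

Let $\delta_1=4\Lambda/H$, which is at most $\delta_0$ for large $C_0$. Since $(1+\delta_1)^K\ge e^{2\Lambda Y/H}$, comparing power series gives $A(\delta_1)\ge(2\Lambda)^2\bar K/H=\Lambda\delta_1\bar K$. On the other hand, $A(\delta)/(\delta\bar K)\to1$ as $\delta\to0$. Hence, some $\delta\le\delta_1$ satisfies

$$A:=A(\delta)=\Lambda\delta\bar K\le4\Lambda^2/\kappa_0=1/(4C_1^3).$$

Take $f=(\delta/\gamma)\psi$. By (4), $\|\Phi(x)-x\|\le C_1A\|x\|\le\|x\|/4$ for $\|x\|\le2$. For $1\le\|x\|\le2$, (5) also gives

$$\|\Phi(x)\|^2-\|x\|^2\le2C_1\delta\bar K-\frac{2A}{C_1}+4C_1^2A^2=-\frac A{C_1}+4C_1^2A^2\le0.$$

For $\|x\|\le2^{-K_{\max}}$, we have $\Phi(x)=(1+A)x$. Together, these facts show that $\Phi$ maps the annulus $2^{-K_{\max}-1}\le\|x\|\le2$ into itself. The gradient of $f$ is bounded away from zero there.

Finally, restrict $f$ to a disk containing all local iterates and apply Lemma 2. This gives a bounded function with bounded gradient and smoothness constant $O(\delta/\gamma)=O(1/(\gamma H))$. This constant is at most $L$ for large $C_0$. ∎

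## V. Optimization of the Step Size Sequence

Theorem 2 concerns constant step sizes. It leaves open whether warm-up, or occasional long steps, can avoid the limit. We therefore consider the following problem.

**Problem 1 (Worst-Case Error Minimization).** For given $K_0,K_1,\dots,K_N$ and $L,\Delta,G$, find

$$\mathcal E^*=\inf_{\gamma_1,\dots,\gamma_{K_0}\in(0,1/L]}\ \sup\ \mathcal E,$$

where the supremum is over exact instances of any dimension satisfying Assumptions 1–3.

Problem 1 concerns the actual error, whereas the step size optimization in [1] minimizes an upper bound.

**Theorem 3 (Optimal Error).** *Let $\kappa=K_{\max}/\bar K$ and $G^2\ge L\Delta$. For all $K_0$ exceeding a number that depends only on $K_1,\dots,K_N$,*

$$\frac c{\kappa^4}\cdot\frac{L\Delta H}{\bar KK_0}\le\mathcal E^*\le2000\,\frac{L\Delta H}{\bar KK_0}.$$

*Proof:* See Appendix E. ∎

Thus, for bounded $\kappa$, a round of $\bar K$ local iterations is worth order $\bar K/H$ steps of gradient descent in the worst case, even with the best step size sequence.

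## VI. Examples

In this section, we evaluate the results for two classes of workers. Suppose that a fraction $p$ of the workers deviates by $d\le J$ from a common number $J$ of local iterations.

- If they run $J-d$ iterations and $p<1/2$, then $H=\max\{1,p^2d\}$.
- If they run $J+d$ iterations and $p\le1/2$, then $H=\max\{1,d/\ln(1+2/p)\}$.

Taking $p=1/N$ with $N\ge3$, and $J$ even, gives the following orders for exact instances. In each row $\kappa\le2$, so Theorem 3 is tight.

| Local iteration numbers | Limit on $\gamma L$ | $K_0\,\mathcal E^*/(L\Delta)$ |
|---|---|---|
| All workers run $J$ | $1$ | $1/J$ |
| One worker runs $J/2$ | $1\wedge N^2/J$ | $1/J+1/N^2$ |
| One worker runs $2J$ | $1\wedge(\ln N)/J$ | $1/J+1/\ln N$ |

The bound (1) agrees on these three rows up to constant factors, but the true errors do not. For $J\ge\ln N$, doubling the workload of one worker multiplies the number of rounds needed to reach a small error by order $J/\ln N$, even after the step sizes are optimized again. The time and energy per round in [1] do not decrease, so both total costs grow by at least this factor.

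**Remark 2 (Size of the Error Floor).** Let half of the workers run $J$ iterations and half run $2J$. In Sec. IV-B, we then have $K_{\max}=O(h)$, all $\|v_k\|$ are of order one, and Lemma 2 applies with $\rho=O(h)$. Hence, both errors are of order $G^2$ for $G=\sup\|\nabla f\|$. So the second term of (1) can be deleted when $\gamma LK_{\max}$ is a small constant, and it has the correct order when $\gamma LK_{\max}$ is a large constant.

**Remark 3 (Other Averaging Rules).** The proofs of Lemma 1 and Theorems 2 and 3 use only the law of $K$, and they allow an atom at zero. They therefore cover any fixed convex combination of the local iterates. For example, Lookahead [15], or a server step size $\alpha\in(0,1]$, corresponds to $K=J$ with probability $\alpha$ and $K=0$ otherwise. In this case, $H=\Theta(1+(1-\alpha)^2J)$. Thus damping the global update can destroy convergence, in contrast to the convex case [8].

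## VII. Conclusion

This paper determined, up to universal constants, the step size at which unequal local iterations prevent convergence on smooth non-convex problems. It also determined the best error over all step size sequences for exact instances with bounded $K_{\max}/\bar K$. Both are governed by one imbalance $H$, which penalizes a few fast workers much more than a few slow ones.

The constants in our upper and lower bounds are far apart, and we do not claim that the cycle of Sec. IV-B is attracting. We also leave open whether the factor $\kappa^{-4}$ in Theorem 3 can be removed, and whether the noise term and quantization condition in Theorem 1 are optimal.

## Appendix A: Proof of Lemma 1

Write $\eta=\gamma L$, $g_k=\nabla f(x_k)$, and $a_k=\|g_k\|$. Smoothness gives $\|g_{k+1}-g_k\|\le\eta a_k$. Hence,

$$e^{-2\eta j}a_k\le a_{k+j}\le e^{\eta j}a_k,\qquad\|g_k-g_0\|\le(e^{\eta k}-1)a_0.\tag{6}$$

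Also, $\bar x_k=x_0-\gamma\sum_{j<k}w_jg_j$.

*Case 1: $m\ge100H$.* Let $S=\sum_{k<m}a_k^2$. Its last $\lfloor100H\rfloor$ terms and (6) give $S\ge99He^{-0.2}a_m^2\ge81Ha_m^2$. By the Cauchy–Schwarz inequality, (2), and (6), for every $k$,

$$\|\bar x_k-x_{k\wedge m}\|\le\gamma\sum_{j<m}F_ja_j+\gamma\sum_{j\ge m}w_ja_j\le\gamma\sqrt{HS}+2\gamma Ha_m\le\tfrac{11}9\gamma\sqrt{HS}.\tag{7}$$

The usual descent inequality gives $f(x_m)\le f(x_0)-(1-\eta/2)\gamma S$. Expanding around $x_m$, we obtain

$$f(\Phi(x_0))\le f(x_0)-\gamma S\Big(1-\frac\eta2-\frac{11}{81}-\frac{121}{162}\eta H\Big)\le f(x_0)-0.8\gamma S.$$

Since $\gamma S/2\le\mathcal D\le\gamma(S+2Ha_m^2)\le\frac{83}{81}\gamma S$, the first claim follows.

For each $i\le m$, at least $m\wedge\lfloor1/\eta\rfloor$ indices $j<m$ lie within distance $1/\eta$ of $i$. Thus (6) gives $a_i^2\le C(\eta+1/m)S$. By (7) and $\bar K\le2m$, we get $\|\nabla f(\bar x_k)\|^2\le C(\eta+1/\bar K)S$. This proves the second claim.

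*Case 2: $m<100H$.* Now $\eta m\le0.1$ and $\eta\bar K\le0.102$. Convexity gives $e^{2\eta j}-1\le2\eta H(e^{j/H}-1)$. By (2),

$$\sum_kw_ke^{2\eta k}\le e^{2\eta m}\Big(\bar K+\sum_jw_{m+j}(e^{2\eta j}-1)\Big)\le e^{0.2}(1+4\eta H)\bar K\le1.23\bar K.$$

Therefore, $\mathcal D\le1.23\gamma\bar Ka_0^2$. By Jensen's inequality, also $\sum_kw_ke^{\eta k}\le1.11\bar K$. Using (6), we can write $\Phi(x_0)=x_0-\gamma\bar K(g_0+e)$ with $\|e\|\le0.11a_0$. Hence,

$$f(\Phi(x_0))\le f(x_0)-\gamma\bar Ka_0^2\,(0.89-0.051\cdot1.11^2)\le f(x_0)-\mathcal D/2.$$

Finally, $\|\bar x_k-x_0\|\le1.11\gamma\bar Ka_0$ gives $\|\nabla f(\bar x_k)\|\le1.2a_0$. Jensen's inequality gives $\mathcal D\ge\gamma\bar K\|g_0+e\|^2\ge0.79\gamma\bar Ka_0^2$. The second claim follows. ∎

## Appendix B: Proof of Theorem 1

For exact instances, sum the first inequality of Lemma 1 over the rounds.

In general, condition on the start of one round. Within this proof, $\gamma$ is the step size of that round, $\eta=\gamma L$, and $\tau=\eta K_{\max}$. Put

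$$\nu=\gamma^2e^{2\tau}\frac{\sigma^2}B,\qquad Z=e^{3\tau}\frac{\sigma^2}B\Big(\eta\Big(\frac1N+q\Big)+\eta^2K_{\max}\Big).$$

Write the local iterates as $x_k+e_{n,k}$, where $x_k$ is the exact path. Smoothness and unbiasedness give

$$\mathbb E\|e_{n,k+1}\|^2\le(1+\eta)^2\mathbb E\|e_{n,k}\|^2+\gamma^2\sigma^2/B,\qquad\|\mathbb Ee_{n,k+1}\|\le\|\mathbb Ee_{n,k}\|+\eta\,\mathbb E\|e_{n,k}\|.$$

Hence, $\mathbb E\|e_{n,k}\|^2\le k\nu$ and $\|\mathbb Ee_{n,k}\|\le\eta k\sqrt{K_{\max}\nu}$. The next global model $\hat x^+$ therefore has mean $\Phi(x_0)+b$ with $\|b\|^2\le\eta^2\bar K^2K_{\max}\nu$.

By independence, sampling contributes at most $\bar K\nu/N$ to the variance of $\hat x^+$. Given the local updates $u_n=x_{K_n}+e_{n,K_n}-x_0$, quantization contributes at most

$$q_0\Big\|\frac1N\sum_nu_n\Big\|^2+\frac{1+q_0}{N^2}\sum_nq_n\|u_n\|^2\le\frac qN\sum_n\|u_n\|^2.$$

By the Cauchy–Schwarz inequality, the expectation of the right side is at most $2q(\gamma K_{\max}\mathcal D+\bar K\nu)$.

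The second inequality of Lemma 1 gives

$$\|\nabla f(\Phi(x_0))\|\,\|b\|\le\frac{\mathcal D}8+\frac{C(1+\tau)}{\gamma\bar K}\|b\|^2.$$

Expanding around $\Phi(x_0)$ and using $q\tau\le10^{-3}$, we obtain

$$\mathbb Ef(\hat x^+)\le f(x_0)-\mathcal D/4+C\gamma\bar KZ.\tag{8}$$

After division by $N$, this round contributes at most $2\mathcal D+2\gamma\bar KL^2K_{\max}\nu\le2\mathcal D+2\gamma\bar KZ$ to the numerator of $\mathcal E$. By Lemma 1, its corresponding contribution to $\bar{\mathcal E}$ is at most $C(1+\eta\bar K)\mathcal D+2\gamma\bar KZ$. Since $Z$ increases with the step size, summing (8) over the rounds proves both bounds. ∎

## Appendix C: Proof of Lemma 3

*Location of the bend.* Let $s$ be the least integer with $\sum_{k<s}F_k^2\ge2h$. This sum is at most $2h+1$. We first show that

$$\mathbb E\,e^{(K-s)/h}\ge25.\tag{9}$$

Since $H>1$, there are two cases.

If $H=H_-$, then $s\le m$ and $(m-s)/4\ge H_--2h-1\ge9h$. Since $\Pr(K\ge m)\ge1/2$, (9) follows.

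If $H=H_+$, then $\mathbb E[e^{Y/H}-1]\ge2/\kappa$. Convexity gives $\mathbb Ee^{\kappa Y/H}\ge3$, and Jensen's inequality gives $\mathbb Ee^{Y/h}\ge3^{12}$. Also, $s\le m+8h$, because $F_k\ge1/2$ for $k\ge m$. Thus the left side of (9) is at least $e^{-8}(3^{12}-1)>25$.

*Definition of the path.* Set $\alpha_s=1$ and, going backward, $\alpha_k=(1-1/h)\alpha_{k+1}+F_k/h$. By induction, $\alpha_k>0$ and $F_k\le\alpha_k\le\alpha_{k+1}\le1$ for $k<s$. Summing the inequalities $\alpha_k^2\le(1-1/h)\alpha_{k+1}^2+F_k^2/h$ gives

$$\sum_{k<s}\alpha_k^2\le h-1+\sum_{k<s}F_k^2\le3h.\tag{10}$$

For a parameter $\mu\in[1-1/h,\,e^{1/h}]$, define

$$v_k=\begin{cases}(\alpha_k,0),&k\le s,\\(1,(k-s)/h),&s\le k\le s+h,\\\mu^{k-s-h}(1,1),&k\ge s+h.\end{cases}$$

Note that $|\mu-1|\le2/h$ and $z_{s+h}<h/2$.

For $\mu=1-1/h$, every $z_k$ is at most $3h/2$. For $\mu=e^{1/h}$, we have $z_k\ge\frac h2(e^{(k-s-h)/h}-1)$, so (9) gives $\mathbb Ez_K>4h$. By continuity, we can choose $\mu$ with $\mathbb Ez_K=4h$. This proves (i).

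*Proof of (ii).* On each of the three pieces, $\|v_{k+1}-v_k\|\le2\|v_k\|/h$. Fix $j<k$ and let $\ell=\sum_{i=j}^{k-1}\|v_i\|$. The cone condition gives $\ell\le\sqrt2\|p_k-p_j\|$. Any two of $v_j,\dots,v_k$ differ by at most $2\ell/h$, which proves the gradient condition. Moreover,

$$|\varphi(p_k)-\varphi(p_j)-\langle g(p_j),p_k-p_j\rangle|=\Big|\sum_{i=j}^{k-1}\langle v_j-v_i,v_i\rangle\Big|\le\frac{2\ell^2}h\le\frac4h\|p_k-p_j\|^2.$$

The same argument applies with the two points exchanged.

*Proof of (iii).* For $k\ge s+h$, we have $\mu^{k-s-h}=1+(\mu-1)(z_k-z_{s+h})\le1+2z_k/h$. Thus $\|v_k\|\le\sqrt2(1+2z_k/h)$ for all $k$. By (10), the three pieces contribute at most $3h$, $2h$, and $2z_k(1+2z_k/h)$ to $|\varphi(p_k)|$. This proves (iii).

*Proof of (iv).* Let $z=z_j+z_k$. The second coordinate of $p_j+p_k-\bar p$ is $z-4h$. This proves (iv) unless $2h<z<6h$.

In that case, we may assume $z_k>h$, so that $k>s+h$. Let $\pi(a,b)=a-b$. Then $\pi(v_i)\ge0$ for all $i$, and $\pi(v_i)=0$ for $i\ge s+h$. Since $\bar p=\sum_iw_iv_i$,

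$$\pi(p_j+p_k-\bar p)\ge\sum_iF_i\,\pi(v_i)\ge\sum_{i<s}F_i^2\ge2h.$$

Therefore, $\|p_j+p_k-\bar p\|\ge\sqrt2h\ge(h+z)/5$.

*Proof of (v).* We have $s\ge2h\ge H/(12\kappa)$. If $s\le m$, monotonicity of $F_k$ gives $2h\le(s/m)H_-$, so $s\ge m/(12\kappa)$. The last inequality also holds if $s>m$. By (2), $s\ge\bar K/(36\kappa)$. Since $\|v_k\|=\alpha_k\ge\alpha_0$ for $k\le s$, (v) follows. ∎

## Appendix D: Proof of Lemma 4

Choose an infinitely differentiable $\chi:\mathbb R\to[0,1]$ supported in $[1,20]$, equal to one on $[3,18]$, and with $|\chi'|\le1$. Choose an infinitely differentiable $T$ with $T=0$ on $(-\infty,3]$, $T=\pi$ on $[18,\infty)$, and $0\le T'\le1/4$. For $x=e^\rho(\cos\theta,\sin\theta)$, define

$$\psi(x)=-\tfrac12e^{2\rho}\big(1+\tfrac14\chi(\rho)\cos\omega\big),\qquad\omega=8(\theta-T(\rho)),$$

and set $\psi(0)=0$. This function equals $-\|x\|^2/2$ outside a compact annulus, so its gradient is Lipschitz.

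The gradient flow $\dot x=-\nabla\psi(x)$ reads

$$\dot\rho=1+\tfrac14\chi\cos\omega+\tfrac18\chi'\cos\omega+\chi T'\sin\omega,\qquad\dot\theta=-\chi\sin\omega.$$

Thus $3/8\le\dot\rho\le13/8$, and $\dot\omega=-8(\chi\sin\omega+T'\dot\rho)$ with $0\le T'\dot\rho\le\chi/2$. It follows that $\omega$ cannot increase while $\sin\omega\ge0$, and cannot decrease while $\sin\omega\le-1/2$. Every interval of length $2\pi$ contains a subinterval of each kind. Hence, $|\omega(t)-\omega(0)|\le2\pi$ for all $t$.

Now let $1\le\|x_0\|\le2$. At time $56$, we have $\rho\ge21$, and $\theta$ has changed by an amount within $\pi/4$ of $\pi$. Euler's method converges uniformly for initial points in a compact set. So there is a universal $\delta_0\le1$ such that, for $\delta\le\delta_0$ and $k_*=\lceil56/\delta\rceil$,

$$\|x_{k_*}\|>e^{20},\qquad\langle x_{k_*},x_0\rangle\le-\tfrac12\|x_{k_*}\|\|x_0\|.$$

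For $k\le k_*$, the iterates are bounded by a universal constant. Thus $\|x_k-x_0\|\le C\delta k$, and also $\delta k\le b_k\le C\delta k$.

For $k\ge k_*$, we have $x_k=(1+\delta)^{k-k_*}x_{k_*}$. Thus $cb_k\le\|x_k\|\le Cb_k$ and $\langle x_k-x_0,x_0\rangle\le-\|x_k\|/2$.

These estimates prove (4) and (5) for $1\le\|x_0\|\le2$.

If $0<\|x_0\|<1$, then $x_k=(1+\delta)^kx_0$ up to the first index $j$ with $\|x_j\|\ge1$, and $\|x_j\|\le2$. So (4) holds for $k\le j$. For $k>j$,

$$\|x_k-x_0\|\le C_1b_{k-j}\|x_j\|+b_j\|x_0\|\le C_1b_k\|x_0\|,$$

because $(1+\delta)^jb_{k-j}+b_j=b_k$. The case $x_0=0$ is trivial. ∎

## Appendix E: Proof of Theorem 3

The upper bound is Theorem 1 with $\gamma_r=1/(1000LH)$.

For the lower bound, fix a step size sequence and put $\gamma_*=C_2\kappa/(LH)$, where $C_2\ge24$ is a large constant. Call round $r$ *long* if $\gamma_r\ge\gamma_*$, and *short* otherwise.

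**Step 1: Sequences with a small sum.** Suppose that $\sum_r\gamma_r\le2\gamma_*K_0$. Set

$$\varepsilon^2=\frac\Delta{\bar K\sum_r\gamma_r+(K_{\max}+1)/L}\le L\Delta\le G^2.$$

On the real line, let $f'=-\varepsilon$ up to the point $\varepsilon(\bar K\sum_r\gamma_r+K_{\max}/L)$. Beyond that point, let $f'$ rise with slope $L$ to zero and remain zero. Starting from $0$, the initial gap is at most $\Delta$, and every computed gradient equals $-\varepsilon$. Hence, $\mathcal E=\varepsilon^2$, which proves the claim for large $K_0$.

From now on, assume $\sum_r\gamma_r>2\gamma_*K_0$. Then the long rounds carry more than half of $\sum_r\gamma_r$. In particular, $H\ge C_2\kappa$, so Lemma 3 applies, and every long round has $\gamma_rLh\ge C_2/24$. We construct a function on which no long round decreases the objective.

**Step 2: A planar function.** Let $\Omega=\{u\in\mathbb R^2:u_1\le0\}$. Add to the data of Lemma 3 the values and gradients of $-\alpha_0u_1$ on $\Omega$. Also assign value $h$ and gradient $0$ to $\bar p$. These data are $(C/h)$-compatible, as the following three checks show.

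- For $\bar p$ and $p_k$, use (iii) and (iv) with $j=0$.
- For $\bar p$ and $u\in\Omega$, the distance is at least $4h+|u_1|$. The two values are $h$ and $\alpha_0|u_1|$, and the gradients have norm at most one.
- For $p_k$ and $u\in\Omega$, subtract the linear function $-\alpha_0u_1$ from the data, which does not affect compatibility. The data on $\Omega$ vanish. By (ii), applied to $p_0$ and $p_k$, the value and gradient at $p_k$ are now at most $4\|p_k\|^2/h$ and $4\|p_k\|/h$ in magnitude. The cone condition gives $\|p_k\|\le\sqrt2\|p_k-u\|$.

After this subtraction, all the data are bounded. Apply Lemma 2 and add the linear function back. We obtain a $(C/h)$-smooth function $\phi$ with bounded gradient, depending only on $K_1,\dots,K_N$.

**Step 3: One segment of rounds.** Divide the rounds up to the last long one into segments $i=1,\dots,I$. Each segment consists of zero or more short rounds followed by one long round. Set

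$$M=L/40,\qquad P=\Delta/28,\qquad\varepsilon^2=\frac P{\gamma_*K_{\max}K_0}.$$

Let $\gamma$ be the long step size of segment $i$. Put $\lambda=\varepsilon\gamma/\alpha_0$ and $f_i(u)=(\lambda^2/\gamma)\phi(u/\lambda)$. For large $C_2$, the function $f_i$ is $M$-smooth and $\gamma hM\ge1$. It equals $-\varepsilon u_1$ on $\Omega$. The long round maps $0$ to $y_i=\lambda\bar p$, where

$$\nabla f_i(y_i)=0,\qquad\beta_i:=f_i(y_i)=\lambda^2h/\gamma\ge\varepsilon^2/M.$$

Each round map $\Phi$ of $f_i$ is continuous, and $\Phi(u)-u$ is bounded. Brouwer's fixed point theorem, applied to $u\mapsto y-(\Phi(u)-u)$, shows that every $y$ is in the image of $\Phi$. Hence, there is a point $o_i$ that the short rounds of the segment take exactly to $0$. Run the segment on $f_i$ from $o_i$. Let $V_i$ be the finite set of points where gradients are computed; it contains $o_i$.

If $u_1>0$, then $\partial_1f_i(u)\le-\varepsilon+Mu_1$, so a local step keeps $u_1$ positive. Averaging does too. Therefore, all global models of the segment, up to the point $0$, lie in $\Omega$.

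A short round starting at $u_1<-\varepsilon\gamma_*K_{\max}$ stays in $\Omega$ and advances by at most $\varepsilon\gamma_*K_{\max}$. Any other short round starts within that distance of the boundary of $\Omega$. So each short round decreases $f_i$ by at most $\varepsilon^2\gamma_*K_{\max}$. Summing over the short rounds gives

$$0\le f_i\le P\ \text{ on }V_i\cap\Omega,\qquad\sum_if_i(o_i)\le P.\tag{11}$$

A local step that leaves $\Omega$ reaches a point with $0<u_1\le\varepsilon/L$. There, $f_i(u)\le-\varepsilon u_1+Mu_1^2/2\le0$, and later local steps do not increase $f_i$. Thus $f_i\le0$ on $V_i\setminus\Omega$. By smoothness, every point $u$ of this set satisfies $\beta_i\le\frac M2\|u-y_i\|^2$. The same inequality holds on $\Omega$, because there $\|u-y_i\|\ge4\lambda h$. Consequently, for all $u\in V_i$,

$$\varepsilon\le M\|u-y_i\|,\qquad\|\nabla f_i(u)\|\le M\|u-y_i\|,\qquad|f_i(u)|\le M\|u-y_i\|^2.\tag{12}$$

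**Step 4: Joining the segments.** Identify $u\in V_i$ with the point

$$(y_1,\dots,y_{i-1},u,o_{i+1},\dots,o_I)\in\mathbb R^{2I}.$$

Assign it the value $f_i(u)-\sum_{l\le i}f_l(o_l)$. Assign it the gradient equal to $\nabla f_i(u)$ in block $i$ and zero elsewhere.

The data from one segment are $M$-compatible. For $u\in V_i$ and $u'\in V_j$ with $i<j$, the squared distance is

$$d^2=\|u-y_i\|^2+\sum_{i<l<j}\|o_l-y_l\|^2+\|u'-o_j\|^2.$$

By (12) and $\|\nabla f_j(o_j)\|=\varepsilon$, the two gradients have norms at most $Md$ and $2Md$. The two values differ by at most

$$|f_i(u)|+\sum_{i<l<j}f_l(o_l)+|f_j(u')-f_j(o_j)|\le Md^2+\varepsilon d\le2Md^2.$$

Hence, all the data are $4M$-compatible.

Next, we bound the data. We have $\sup\|\nabla f_i\|=R\varepsilon$, where $R=\sup\|\nabla\phi\|/\alpha_0$ depends only on $K_1,\dots,K_N$. Points of $V_i\setminus\Omega$ are within $K_{\max}R\varepsilon/L$ of the boundary of $\Omega$, on which $f_i=0$. Thus $|f_i|\le K_{\max}R^2\varepsilon^2/L$ at these points.

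Since $\varepsilon^2\le LP/K_0$, it follows from (11) that, for large $K_0$, all assigned values are at most $2P$ in magnitude and all squared gradient norms are at most $LP/5$. Lemma 2, with constant $4M=L/10$ and $\rho^2=20P/L$, gives an $L$-smooth $f$ with

$$|f|\le14P=\Delta/2,\qquad\|\nabla f\|^2\le L\Delta\le G^2.$$

**Step 5: The error.** Started at $(o_1,\dots,o_I)$, the algorithm follows the prescribed points through all the segments. By Lemma 3(v), every long round has gradient norm at least $\varepsilon$ at all local indices $k<K_{\max}/(36\kappa^2)$. Since $w_k$ is non-increasing, these indices carry at least a fraction $1/(36\kappa^2)$ of the weight of that round. The long rounds carry more than half of the total weight. Therefore,

$$\mathcal E\ge\frac{\varepsilon^2}{72\kappa^2}\ge\frac c{\kappa^4}\cdot\frac{L\Delta H}{\bar KK_0}.\qquad∎$$
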